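# Petri Net Reachability Graphs: The Monadic Theory Is Decidable Exactly When the Treewidth Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the reachability graph of a Petri net has a decidable monadic second-order (MSO) theory if and only if its underlying undirected graph has finite treewidth. In that case the cutwidth is finite too, and every MSO-definable relation between markings is effectively semilinear. One algorithm handles all nets of finite treewidth, with no bound supplied. For arbitrary nets, we deduce that one can decide whether the treewidth is at most a given number, and whether a given planar graph is a minor. We also show that first-order logic with reachability is decidable for nets whose reachability graphs exclude a finite minor. Whether finiteness of the treewidth is itself decidable remains open.

## 1. Introduction

*Logics on reachability graphs.* Darondeau, Demri, Meyer and Morvan [6] asked which properties of the shape of a Petri net reachability graph can be decided. Their answers were mostly negative. Model checking is undecidable for one fixed first-order sentence about the unlabelled one-step relation. With the reachability predicate, it stays undecidable for nets with semilinear reachability sets. Their decision procedures either restrict the logic severely or assume effective semilinearity. They proposed second-order logic as a next step, in restricted forms.

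*Motivations.* We keep all of MSO and ask which nets have a decidable theory. Finite treewidth is necessary, by results of Seese [20] and Courcelle [5]. For an individual infinite graph it is in general far from sufficient: a counter machine can generate a tree with an undecidable MSO theory.

The classical situation in which it is sufficient involves symmetry. Building on Muller and Schupp [17], Kuske and Lohrey [12] proved sufficiency for connected graphs of bounded degree with finitely many automorphism orbits. Such graphs are context-free when their treewidth is finite. Reachability graphs have no such symmetry, and even those that are trees need not be context-free.

Earlier work on nets and counter systems concerns other objects or other logics. It covers context-freeness of trace languages [15], MSO on unfoldings of 1-safe nets [4], and CTL\* on flat systems [7]. Leroux [14] showed that nets with semilinear reachability sets can be flattened, but this does not make MSO decidable, since a flat net can generate a grid. We know of no earlier characterization of the nets whose reachability graphs have a decidable MSO theory.

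*Contributions.* Let $G(N)$ be the undirected reachability graph of a net $N$. We prove the following.

- The MSO theory of the reachability graph of $N$ is decidable if and only if $G(N)$ has finite treewidth. This is also equivalent to finite cutwidth (Theorem 5.3).
- For nets of finite treewidth, a single algorithm translates MSO into Presburger arithmetic. Formulae may use transition labels and Presburger predicates on individual markings. The algorithm halts exactly on the nets whose MSO theory is decidable (Theorem 5.3).
- For an arbitrary net and a given $k$, it is decidable whether $G(N)$ has treewidth at most $k$. It is also decidable whether a given finite planar graph is a minor of $G(N)$ (Corollary 5.4).
- If $G(N)$ excludes some finite minor, reachability between reachable markings is effectively semilinear. The full first-order logic of [6] is then decidable (Theorem 3.4).

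The last item follows fairly quickly from a theorem of Fu, Yang and Zheng [8]. The main work lies in two further steps. First, an induction on the affine dimension of sets of markings turns finite treewidth into finite cutwidth. Second, a recursion on minimum cuts, of bounded depth, defines an order of optimal width inside Presburger arithmetic.

*Structure of the paper.* Section 2 fixes notation and Section 3 treats excluded minors. Section 4 constructs the definable order. Section 5 derives the characterization and its consequences.

## 2. Preliminaries

### 2.1. Petri nets and their graphs

Let $N=(P,T,F,M_0)$ be a Petri net with $n$ places. Markings are vectors in $\mathbb N^n$. We write $M[s\rangle M'$ when firing $s\in T^*$ leads from $M$ to $M'$, and $\mathrm{eff}(s)\in\mathbb Z^n$ for the effect of $s$. We consider three structures on the set $\mathrm{Reach}(N)$ of reachable markings.

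- As in [6], $\mathrm{PURG}(N)$ has only the unlabelled one-step relation $\to$.
- The labelled graph $\mathrm{LRG}(N)$ also has the relations $[t\rangle$ for $t\in T$, and a unary predicate for each Presburger formula on markings.
- $G(N)$ is the simple undirected graph underlying $\mathrm{PURG}(N)$. It is connected and has degree at most $2|T|$.

MSO quantifies over reachable markings and over arbitrary sets of them.

The *coverability graph* $\mathcal K$ of Karp and Miller [11] is a finite rooted graph with edges labelled by transitions. Each node $q$ carries a vector $m_q\in(\mathbb N\cup\{\omega\})^n$. Say that a marking *$B$-approximates* $q$ if it equals $m_q$ where $m_q$ is finite and is at least $B$ elsewhere. We use three standard properties.

- **(K1)** Every firing sequence from $M_0$ labels a path from the root.
- **(K2)** If $s$ labels a closed path at $q$, then $\mathrm{eff}(s)$ vanishes where $m_q$ is finite. For $B$ large enough, $s$ can be fired from every marking that $B$-approximates $q$.
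- **(K3)** For all $q$ and $B$, some reachable marking $B$-approximates $q$.

### 2.2. Width measures

A *tree decomposition* of a finite graph assigns a bag of vertices to each node of a tree. The ends of each edge share a bag, and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one. The treewidth of an infinite graph is the supremum over its finite subgraphs.

For a vertex set $X$, let $\delta(X)$ be the number of edges with exactly one end in $X$. We call $X$ a *$k$-cut* if $\delta(X)\le k$. The function $\delta$ is submodular:
$$\delta(X\cup Y)+\delta(X\cap Y)\le\delta(X)+\delta(Y).$$
A linear order on the vertices has *width* at most $k$ if all its initial segments are $k$-cuts. The *cutwidth* is the least width of a linear order, of any order type. It is an upper bound on the treewidth.

**Theorem 2.1** ([20, 5]; see also [4, Section 9.5]). *A countable graph of bounded degree with a decidable MSO theory has finite treewidth.*

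### 2.3. Presburger arithmetic

Unless a logic is named, *definable* means first-order definable in $(\mathbb Z,+,<)$. The definable subsets of $\mathbb N^n$ are, effectively, the semilinear ones [10]. A family $(X_a)$ indexed by integer vectors is definable if its index set and $\{(a,x):x\in X_a\}$ are definable. The same convention applies to families of functions, orders and graphs.

Besides decidability, we use the following standard facts.

- Every formula is effectively equivalent to a Boolean combination of linear inequalities and congruences.
- The domain of a definable function splits into finitely many definable pieces, on each of which the function is affine with rational coefficients.
- Each $\mathbb Z^m$ has a definable well-order $\lhd$: compare maximum norms, then compare lexicographically. We can therefore choose witnesses definably, by taking the $\lhd$-least one.

## 3. Reachability Graphs That Exclude a Minor

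Excluding a minor limits the number of independent directions in which a net can cycle.

**Lemma 3.1.** *If a node of $\mathcal K$ lies on three closed paths with linearly independent effects, then every finite graph is a minor of $G(N)$.*

*Proof.* Let $s_1,s_2,s_3$ label these paths, and put $\eta(x)=\sum_i x_i\,\mathrm{eff}(s_i)$ for $x\in\mathbb Z^3$. All norms below are maximum norms. Let $c$ bound the norm of the effect of every prefix of each $s_i$. By independence, there is $L\ge1$ such that $\|x\|\ge L$ implies $\|\eta(x)\|>2c$.

Fix $h\ge 1$. By (K2) and (K3), there is a reachable $M$ such that each $s_i$ can be fired from $M+\eta(x)$ for every integer point $x\in[0,hL]^3$. All these markings are then reachable.

An axis-parallel segment $S$ of this box determines a connected subgraph $G_S$, formed by the runs $s_i$ between the images of its consecutive points. Every vertex of $G_S$ is within distance $c$ of some $M+\eta(x)$ with $x\in S$. Thus segments at distance at least $L$ determine disjoint subgraphs.

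For $1\le i,j\le h$, take
$$A_i=[0,hL]\times\{iL\}\times\{0\},\quad B_j=\{jL\}\times[0,hL]\times\{L\},\quad C_{ij}=\{jL\}\times\{iL\}\times[0,L].$$
Any two of these segments are at distance at least $L$, except that $C_{ij}$ meets $A_i$ and $B_j$. Contract each $G_{A_i}$ and each $G_{B_j}$, and join them through the $G_{C_{ij}}$. This gives a $K_{h,h}$ minor, and hence a $K_h$ minor. ∎

A *linear path scheme* of a vector addition system with states (VASS) is a set of paths of the form $\alpha_0\beta_1^*\alpha_1\cdots\beta_l^*\alpha_l$. The next result extends the theorem of Leroux and Sutre for two counters [16].

**Theorem 3.2** ([8, Theorem 3.4]). *Consider a VASS, with any number of counters, whose cycle effects span a space of dimension at most two. There is a finite set of linear path schemes such that, whenever one configuration is reachable from another, it is reachable by a run following one of these schemes.*

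Call a list of words $\sigma_1,\dots,\sigma_r\in T^*$ a *scheme for $N$* if, whenever $M$ is reachable and $M\xrightarrow{*}M'$, we have $M[s\rangle M'$ for some $s\in\sigma_1^*\cdots\sigma_r^*$.

**Proposition 3.3.** *If $G(N)$ excludes a finite minor, then $N$ has a scheme.*

*Proof.* Call a language *bounded* if it is contained in some $\sigma_1^*\cdots\sigma_r^*$. Bounded languages are closed under finite unions, products and homomorphic images.

Let $C$ be a strongly connected component of $\mathcal K$, and let $q\in C$. For any closed path $s$ of $C$, choose paths $u,u'$ from $q$ to its base and back. Then $\mathrm{eff}(s)=\mathrm{eff}(usu')-\mathrm{eff}(uu')$. By Lemma 3.1, the effects of closed paths of $C$ therefore span a space of dimension at most two.

Turn $C$ into a VASS with one counter per place. Each edge labelled $t$ becomes two consecutive edges through a fresh state, the first subtracting $F(\cdot,t)$ and the second adding $F(t,\cdot)$. This preserves the cycle effects. Theorem 3.2 yields a bounded language $L_C\subseteq T^*$ with the following property: if $M[s\rangle M'$ and $s$ labels a path of $C$, then $M[s'\rangle M'$ for some $s'\in L_C$.

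By (K1), every sequence fired from a reachable marking labels a path of $\mathcal K$. This path consists of boundedly many paths inside components, joined by single edges. Replacing each of them by a word of the corresponding $L_C$ gives a sequence in a fixed bounded language. ∎

For fixed words $\sigma_1,\dots,\sigma_r$, the marking after $i$ steps of $\sigma_1^{e_1}\cdots\sigma_r^{e_r}$ from $M$ is an effectively definable function of $(M,e_1,\dots,e_r,i)$. Firability is definable too, by quantifying over $i$.

**Theorem 3.4.** *Given a net $N$ such that $G(N)$ excludes some finite minor, one can compute Presburger formulae for $\mathrm{Reach}(N)$ and for $\xrightarrow{*}$ on $\mathrm{Reach}(N)$. Hence model checking $\mathrm{FO}(init,\to,\xrightarrow{*},=)$ is decidable for these nets. The excluded minor need not be supplied.*

*Proof.* Enumerate lists of words. Each list defines a reflexive, effectively definable relation $R$, namely reachability by a word of $\sigma_1^*\cdots\sigma_r^*$. The list is a scheme if and only if
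$$\forall M,M',M''\quad (M_0\,R\,M\ \wedge\ M\,R\,M'\ \wedge\ M'\to M'')\ \Rightarrow\ M\,R\,M''.$$
This is decidable, and the search succeeds by Proposition 3.3. First-order sentences then translate into Presburger arithmetic, as in [6]. ∎

In particular, a net with a non-semilinear reachability set has every finite graph as a minor of its reachability graph.

## 4. Definable Layouts

A *lexicographic layout of width $k$* of $N$ is a definable injection $f:\mathrm{Reach}(N)\to\mathbb Z^m$, for some $m$, such that the order $f(u)<_{\rm lex}f(v)$ has width at most $k$ in $G(N)$. In particular, $\mathrm{Reach}(N)$ must be definable. This section constructs such a layout when the treewidth is finite. We first work uniformly on finite subgraphs, and then pass to a limit.

### 4.1. Definably connected families

A *walk* is a function from an integer interval $[0,l]$ to vertices, with consecutive values equal or adjacent. Consider a definable family $(G_a)$ of finite nonempty graphs, with vertex sets $V_a\subseteq\mathbb Z^n$ and degree at most a fixed $\Delta$. Call it *definably connected* if some definable family of walks contains, for every $a$ and all $u,v\in V_a$, a walk from $u$ to $v$ in $G_a$. A related notion for sets of lattice points appears in [18].

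**Lemma 4.1.** *If $N$ has a scheme, then $G(N)$ is the union of an increasing, definably connected family $(G_a)_{a\in\mathbb N}$ of induced subgraphs.*

*Proof.* Let $V_a$ consist of the markings visited by the firing sequences $\sigma_1^{e_1}\cdots\sigma_r^{e_r}$ from $M_0$ with all $e_i\le a$. To join two of them, follow one run backwards to $M_0$ and another forwards. ∎

**Lemma 4.2.** *Let $(G_a)$ be definably connected, and fix $k$.*

1. *The $k$-cuts of the graphs $G_a$ form a definable family.*
2. *Each $k$-cut $X$ induces at most $k+1$ connected components. There is a definable family of walks such that, for every such $X$, any two vertices of a component of $G_a[X]$ are joined inside $X$ by one of these walks.*

*Proof.* Close the given family of walks under subwalks and reversal, and call its members *basic*. Let $X$ be a nonempty $k$-cut and let $D$ be the set of edges leaving it. Let $R$ consist of the ends of these edges in $X$, together with one chosen vertex $x\in X$. Then $|R|\le k+1$.

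For $v\in X$, follow a basic walk from $v$ to $x$ until it first meets $R$. This subwalk stays in $X$. Thus $X$ is exactly the set of vertices joined to $R$ by a basic walk of $G_a$ that uses no edge of $D$. This defines $X$ from the boundedly many parameters $a,D,R$. Whether given parameters define a $k$-cut is itself a definable condition. This proves (1).

Assign each $v\in X$ to a vertex of $R$ reached in this way. This splits $X$ into at most $k+1$ parts. Two vertices of one part are joined inside $X$ by two basic walks. Two vertices of one component are therefore joined inside $X$ by at most $2(k+1)$ basic walks and $k$ edges. Such concatenations form a definable family. ∎

From now on, Presburger formulae may quantify over $k$-cuts and take $k$-cuts as parameters, for any fixed $k$. A cut is represented by its least code.

The next lemma is an explicit form of a familiar fact about finite distributive lattices.

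**Lemma 4.3.** *Let $\mathcal L$ be a family of subsets of $V_a$ closed under union and intersection, with least member $A$ and greatest member $B$. For $v\in B\setminus A$, let $D(v)$ be the least member containing $v$. Call the classes of $B\setminus A$ under $D(u)=D(v)$ the* atoms. *Put the atom of $u$ before the different atom of $v$ if the $\lhd$-least element of $D(u)\triangle D(v)$ belongs to $D(v)$.*

*This linearly orders the atoms. Every member of $\mathcal L$ is the union of $A$ and some atoms. The union of $A$ and any initial segment of atoms belongs to $\mathcal L$.*

*Proof.* We are comparing the characteristic vectors of the sets $D(v)$ lexicographically. This is a linear order that extends inclusion. A member containing $v$ contains $D(v)$, and hence the atom of $v$.

If $u\in D(v)\setminus A$, then $D(u)\subseteq D(v)$, so the atom of $u$ does not come after that of $v$. The union in the last assertion is therefore the union of $A$ and some of the sets $D(v)$. ∎

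### 4.2. From treewidth to cutwidth

Complete binary trees have treewidth one and unbounded cutwidth. We show that no such gap occurs in a definably connected family. The idea is that minimum cuts would divide a wide set into many wide parts, whereas a piecewise affine function can distinguish only boundedly many parts with the same affine hull.

**Proposition 4.4.** *A definably connected family of bounded treewidth has bounded cutwidth.*

*Proof.* Let $\tau$ bound the treewidth, and put $k=3\Delta(\tau+1)$.

*A tree of cuts.* Each $G_a$ has a binary tree of $k$-cuts of the following kind: the root is $V_a$, the leaves are singletons, and each other node is the disjoint union of its two children.

To see this, take a rooted tree decomposition of width at most $\tau$ in which each node has at most two children. Let $U_x$ be the set of vertices whose topmost bag lies at or below $x$. Every neighbour of $U_x$ outside $U_x$ belongs to the bag at $x$, so $\delta(U_x)\le\Delta(\tau+1)$. The set $U_x$ is a disjoint union of at most two sets $U_y$ and at most $\tau+1$ singletons. Split off these parts one at a time, ignoring empty ones. All sets obtained are $k$-cuts.

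*Relative cutwidth.* A *chain* is a sequence $\emptyset=Z_0\subseteq\dots\subseteq Z_m=V_a$. Its width is $\max_i\delta(Z_i)$, and its *blocks* are the sets $Z_{i+1}\setminus Z_i$. For $S\subseteq V_a$, let $w(S)$ be the least width of a chain in which each block contains at most one vertex of $S$. The function $w$ is monotone and vanishes on sets of size at most one. The cutwidth of $G_a$ is $w(V_a)$. Moreover:

- **(W1)** If a chain has width at most $j$, and $w(S\cap C)\le p$ for each of its blocks $C$, then $w(S)\le 2j+p$.
- **(W2)** $w(S\cup S')\le 2w(S)+w(S')+\Delta$.

For (W1), insert between $Z_i$ and $Z_{i+1}$ the sets $Z_i\cup(Y\cap Z_{i+1})$, where $Y$ runs through an optimal chain for $S\cap(Z_{i+1}\setminus Z_i)$. For (W2), note first that $w(S'\cup\{v\})\le w(S')+\Delta$, by moving $v$ into a first block of its own. Then apply (W1) to an optimal chain for $S$.

We prove by induction on $d$ that there is a constant $c_d$ such that
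$$w(S)\le c_d\quad\text{for all $a$ and all $S\subseteq V_a$ whose affine hull has dimension at most $d$.}$$
The case $d=n$ proves the proposition. We can take $c_0=0$. Let $d\ge1$ and suppose that $c_{d-1}$ exists.

For $k$-cuts $A\subseteq B$, call $Z$ a *minimum cut* of $(A,B)$ if it minimizes $\delta$ subject to $A\subseteq Z\subseteq B$. Minimum cuts are $k$-cuts. By submodularity, they are closed under union and intersection. Apply Lemma 4.3 to the minimum cuts together with $\emptyset$ and $V_a$. The resulting *atoms of $(A,B)$* are the blocks of a chain of width at most $k$, and every minimum cut is a union of atoms.

Let $b$ code $(a,A,B)$, and let $g(b,v)$ be the $\lhd$-least vertex in the atom of $v$. By Lemma 4.2, $g$ is definable. Let $g_1,\dots,g_\ell$ be affine maps such that $g$ agrees with one of them at each point. By (W2), there is $p$ such that any union of $\ell$ sets with $w\le c_{d-1}$ has $w\le p$. The constants $\ell$ and $p$ do not depend on $a$.

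Now fix $a$ and a set $S\subseteq V_a$ whose affine hull $H$ has dimension $d$.

*Claim 1. For any $k$-cuts $A\subseteq B$, at most $\ell$ atoms $C$ of $(A,B)$ satisfy $w(S\cap C)>p$.*

Let $y$ be the least vertex of such an atom. The sets $\{v\in S\cap C:g_i(b,v)=y\}$ cover $S\cap C$, so one of them has $w>c_{d-1}$. By the induction hypothesis, its affine hull is all of $H$. The corresponding affine map $g_i(b,\cdot)$ is therefore constantly $y$ on $H$. Thus the index $i$ determines $y$, and hence $C$. This proves the claim.

Put $q=2k+p$, and call $X$ *heavy* if $w(S\cap X)>q$. By (W1), a heavy union of atoms contains an atom $C$ with $w(S\cap C)>p$. A *$j$-staircase of length $m\ge0$* is a sequence of $j$-cuts $Y_0\subseteq\dots\subseteq Y_m$ in which every $Y_{i+1}\setminus Y_i$ is heavy. Set
$$L_{-1}=0,\qquad L_j=(L_{j-1}+1)(\ell+2).$$

*Claim 2. For $-1\le j\le k$, there is no $j$-staircase of length $L_j$.*

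There are no $(-1)$-cuts, which settles $j=-1$. Suppose that $j\ge0$ and that such a staircase exists. For $0\le i\le L_{j-1}$, consider
$$A=Y_{i(\ell+2)},\qquad B=Y_{i(\ell+2)+\ell+1}.$$
If every set between $A$ and $B$ had $\delta\ge j$, then the members of the staircase from $A$ to $B$ would be minimum cuts of $(A,B)$. Their differences would be $\ell+1$ disjoint heavy unions of atoms, contrary to Claim 1.

So there is a $(j-1)$-cut $Z_i$ between $A$ and $B$. Each $Z_{i+1}\setminus Z_i$ contains a whole step of the original staircase and is therefore heavy. The $Z_i$ form a $(j-1)$-staircase of length $L_{j-1}$. The claim follows by induction.

For a node $X$ of the tree of cuts, let $h(X)$ be the greatest length of a $k$-staircase whose members are contained in $X$. By Claim 2, $0\le h(X)<L_k$.

*Claim 3. Every node $X$ satisfies $w(S\cap X)\le q+2k(h(X)+1)$.*

We use induction on $h(X)$. Descend from $X$ to a leaf, always choosing a child with the larger value of $w(S\cap\cdot)$. The sets visited, together with $\emptyset$ and $V_a$, form a chain of width at most $k$. Its blocks are $V_a\setminus X$, a singleton, and the children that were not chosen.

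Let $X'$ be such a child, with parent $Y$. If $X'$ is not heavy, then $w(S\cap X')\le q$. If it is heavy, so is its sibling $Y\setminus X'$. Then $Y$ can be appended to every $k$-staircase inside $X'$, so $h(X')<h(X)$ and the induction hypothesis applies. In both cases $w(S\cap X')\le q+2k\,h(X)$. Applying (W1) to $S\cap X$ proves the claim.

At the root we obtain $w(S)\le q+2kL_k$. Hence $c_d=\max(c_{d-1},\,q+2kL_k)$ has the required property. ∎

### 4.3. Defining an order of optimal width

We next make the orders definable. The uncrossing argument below comes from the theory of linked decompositions [22, 9]. Bojańczyk and Pilipczuk [2] construct decompositions in MSO, but here we may quantify only over cuts with few edges.

**Proposition 4.5.** *A definably connected family of cutwidth at most $k$ has a definable family of linear orders of width at most $k$.*

*Proof.* Let $A\subseteq B$ be $k$-cuts of $G_a$. A *good order* for $(A,B)$ is a linear order on $B\setminus A$ such that $A\cup I$ is a $k$-cut for every initial segment $I$. Call $(A,B)$ *$j$-tight* if every set between $A$ and $B$, inclusive, has $\delta\ge j$.

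By downward induction on $j=k+1,\dots,0$, we construct a definable family of relations $<^j_{A,B}$ with the following property:

> If $(A,B)$ is $j$-tight and has a good order, then $<^j_{A,B}$ is a good order for it.

The case $j=0$, applied to $(\emptyset,V_a)$, gives the proposition. The case $j=k+1$ is vacuous.

Let $j\le k$, and let $(A,B)$ be $j$-tight with a good order. Put
$$\mathcal M=\{Z:A\subseteq Z\subseteq B,\ \delta(Z)=j\}.$$
For $Z\in\mathcal M$ and $A\subseteq Y\subseteq B$, submodularity and tightness give
$$\delta(Y\cup Z)\le\delta(Y),\qquad\delta(Y\cap Z)\le\delta(Y).\tag{$*$}$$
In particular, $\mathcal M\cup\{A,B\}$ is closed under union and intersection. Lemma 4.3 gives a sequence $A=Z_0\subsetneq\dots\subsetneq Z_m=B$ of its members whose differences are the atoms. No member of $\mathcal M$ lies strictly between $Z_i$ and $Z_{i+1}$. By Lemma 4.2, the atoms and their order are definable uniformly in $(a,A,B)$. The sets $Z_i$ and $Z_{i+1}$ are definable from any vertex of their difference.

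Since $Z_i\in\mathcal M\cup\{A\}$ and $Z_{i+1}\in\mathcal M\cup\{B\}$, the inequalities $(*)$ give
$$\delta\big((Y\cup Z_i)\cap Z_{i+1}\big)\le\delta(Y).$$
Thus a good order for $(A,B)$ restricts to a good order for each $(Z_i,Z_{i+1})$.

Consider an atom $Z_{i+1}\setminus Z_i$ with at least two vertices. Let $x$ and $y$ be its first and last vertices in such a restricted order. The pair
$$(A',B')=(Z_i\cup\{x\},\ Z_{i+1}\setminus\{y\})$$
consists of $k$-cuts and has a good order. It is $(j+1)$-tight, because every set between $A'$ and $B'$ lies strictly between $Z_i$ and $Z_{i+1}$. Consequently the order

> $x$, then $B'\setminus A'$ ordered by $<^{j+1}_{A',B'}$, then $y$

is good for $(Z_i,Z_{i+1})$.

Whether this recipe produces a good order is a definable property of $(x,y)$. We have shown that some pair has this property, so use the least one. Singleton atoms need no choice. Concatenating these orders in the order of the atoms defines $<^j_{A,B}$. ∎

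### 4.4. Lexicographic coordinates

The following lemma is a special case of a theorem of Pakhomov and Zapryagaev [18], which covers all definable families of linear orders. We borrow their idea of cutting an order at the successive maxima of a definable walk. The width bound allows a short proof.

**Lemma 4.6.** *Let $(G_a)$ be definably connected, with a definable family of linear orders $<_a$ of width at most $k$. There is a definable family of order embeddings $f_a:(V_a,<_a)\to(\mathbb Z^{k+1},<_{\rm lex})$.*

*Proof.* Every interval $J$ of $<_a$ is a $2k$-cut. Its *inner width* is the width of the order on $G_a[J]$. By induction on $p$, we construct a definable family of maps $f^p_J:J\to\mathbb Z^{p+1}$ that are order embeddings whenever $J$ has inner width at most $p$. We then take $f_a=f^k_{V_a}$.

If the inner width is $0$, then $G_a[J]$ has no edges, so $|J|\le2k+1$ by Lemma 4.2. Map each vertex to its rank.

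Let $p\ge1$, and let $J$ have inner width at most $p$. List the at most $2k+1$ components of $G_a[J]$ by increasing minima. Using Lemma 4.2, choose definably in each component a walk from its minimum to its maximum. Write these walks one after another as a sequence $s_0,\dots,s_l$. For $v\in J$, put
$$r(v)=\min\{i:s_i\ge_a v\}.$$
The function $r$ is definable and nondecreasing, so its fibres are intervals.

We claim that each fibre $J'=r^{-1}(i)$ has inner width at most $p-1$. We may assume $|J'|\ge2$. The maximum of $J'$ is $s_i$. Suppose that position $i$ starts one of the walks. Then any $v<_a s_i$ in $J'$ lies in an earlier component, whose maximum occurs before position $i$. This contradicts $r(v)=i$.

Hence $s_{i-1}s_i$ is an edge of $G_a[J]$, with $s_{i-1}<_a\min J'$. This edge passes over every gap between consecutive vertices of $J'$, and it is not an edge of $G_a[J']$. The claim follows.

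Set $f^p_J(v)=(r(v),f^{p-1}_{J'}(v))$, where $J'$ is the fibre containing $v$. ∎

**Proposition 4.7.** *If $G(N)$ has finite treewidth, then its finite subgraphs have bounded cutwidth. For any bound $k$ on their cutwidth, $N$ has a lexicographic layout of width $k$.*

*Proof.* A graph of finite treewidth excludes some complete graph as a minor. Proposition 3.3 and Lemma 4.1 therefore give an increasing, definably connected family $(G_a)_{a\in\mathbb N}$ with union $G(N)$. Proposition 4.4 proves the first assertion. Proposition 4.5 and Lemma 4.6 give a definable family of injections $f_a:V_a\to\mathbb Z^{k+1}$ inducing orders of width at most $k$.

Split the function $(a,v)\mapsto f_a(v)$ into affine pieces. Describe these pieces without quantifiers, and let $\mu\ge1$ be a common multiple of the moduli used. For fixed $v$, the point $(\mu e,v)$ lies in the same piece for all large $e$. Thus
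$$f_{\mu e}(v)=e\,\alpha(v)+\beta(v)\quad\text{for all large }e,$$
with $\alpha(v),\beta(v)\in\mathbb Z^{k+1}$. The eventual piece is definable from $v$, so $\alpha$ and $\beta$ are definable. Put
$$f(v)=(\alpha_1(v),\beta_1(v),\dots,\alpha_{k+1}(v),\beta_{k+1}(v)).$$
On any finite set of markings, $f$ induces the same order as $f_{\mu e}$ for all large $e$. In particular, $f$ is injective. If $k+1$ edges left an initial segment of its order, the same edges would leave an initial segment in some $G_{\mu e}$, which is impossible. ∎

## 5. MSO on Reachability Graphs

### 5.1. From layouts to Presburger formulae

We use Shelah's composition theorem [21] in the following form. Given a finite set of colours and a quantifier rank, one can compute a finite set of MSO sentences, called *types*, with these properties:

- Each coloured linear order satisfies exactly one type. The truth of every sentence of the given rank can be computed from this type.
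- The type of a concatenation is computable from the types of its two factors.
- For each type $\theta$, one can compute an MSO sentence $\theta^*$ such that an ordered sum $\sum_{i\in I}W_i$ has type $\theta$ if and only if $I$, coloured by the types of the $W_i$, satisfies $\theta^*$.

The next lemma is a direct application of this method. Bárány [1] proves a related decidability result for automatic $\omega$-words.

**Lemma 5.1.** *Given a definable family of colourings $c_a$ of $\mathbb Z^m$ with finitely many colours, and an MSO sentence $\varphi$, one can compute a Presburger formula for*
$$\{a:(\mathbb Z^m,<_{\rm lex},c_a)\models\varphi\}.$$

*Proof.* Let $m=1$. Quantifier elimination gives $\mu$ and $e$ such that, for each $a$, the integers split into at most $e$ intervals on each of which $c_a(i)$ depends only on $i\bmod\mu$. Cut $\mathbb Z$ into blocks of length $\mu$. The bi-infinite word $c_a$ then has the form
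$${}^{\omega}u_0\;u_1^{n_1}\cdots u_{2e}^{n_{2e}}\;u_{2e+1}^{\omega},\qquad |u_i|=\mu,\quad n_i\ge0.$$
There are finitely many choices of the words $u_i$. For each choice, having this form is a definable condition on $(a,n_1,\dots,n_{2e})$.

The types of the two infinite factors are computable by Büchi's theorem [3]. The type of $u^{j+1}$ is a computable function of the type of $u^j$, so this sequence of types is effectively ultimately periodic. The exponent vectors for which $\varphi$ holds thus form an effectively definable set.

For the induction step, view $\mathbb Z^{m+1}$ as the ordered sum of the sets $\{i\}\times\mathbb Z^m$. By induction, the type of a summand is an effectively definable function of $(a,i)$. Apply the case $m=1$ to this colouring and the sentences $\theta^*$. ∎

**Lemma 5.2.** *Given $N$, a number $k$, a lexicographic layout $f$ of width $k$, and an MSO formula $\varphi(x_1,\dots,x_l)$ without free set variables, one can compute a Presburger formula for the relation that $\varphi$ defines in $\mathrm{LRG}(N)$.*

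*Proof.* Order the markings by $f$. Write each edge of $G(N)$ as $(u,v)$ with $u<v$, and sort the edges first by $u$ and then by $v$. For a marking $x$, let $E^-(x)$ be the sorted list of edges with $u<x\le v$. Let $E^+(x)$ be the sorted list of edges with $u\le x<v$. Both lists have length at most $k$.

Given markings $M_1,\dots,M_l$, colour the point $f(x)$ with the following information:

- the positions in $E^-(x)$ of the edges ending at $x$;
- the positions in $E^+(x)$ of the edges starting at $x$, with the transitions that fire along each of them in each direction;
- the transitions $t$ with $x[t\rangle x$;
- the truth values at $x$ of the unary predicates in $\varphi$, and the indices $i$ with $x=M_i$.

Points outside the image of $f$ receive a blank colour. This is an effectively definable family of colourings with finitely many colours and parameters $M_1,\dots,M_l$.

We recover the edges from the coloured order. Suppose that an edge $e$ has position $i$ in $E^+(x)$. Let $x'$ be the least right end among the first $i$ edges of this list. Edges that start after $x$ are sorted after $e$. Hence these $i$ edges are also the first $i$ entries of $E^-(y)$ whenever $x<y\le x'$. It follows that $x'$ is the first marking after $x$ whose colour reports an ending edge in a position at most $i$.

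The colour of $x'$ tells us whether $e$ ends there. If it does not, its position in $E^+(x')$ is $i$ minus the number of earlier entries that end at $x'$. This position is smaller than $i$ and is determined by the colour. After at most $k$ such steps we reach the right end of $e$.

Each relation $[t\rangle$ is therefore first-order definable in the coloured order. So $\varphi(M_1,\dots,M_l)$ translates into an MSO sentence about that order, and Lemma 5.1 applies. ∎

### 5.2. The characterization

**Theorem 5.3.** *For every Petri net $N$, the following are equivalent.*

1. *The MSO theory of $\mathrm{PURG}(N)$ is decidable.*
2. *$G(N)$ has finite treewidth.*
3. *$G(N)$ has finite cutwidth.*
4. *$N$ has a lexicographic layout of some finite width.*
5. *Every MSO-definable relation between markings in $\mathrm{LRG}(N)$ is semilinear, effectively in the defining formula.*

*Moreover, there is one algorithm which, given $N$ and an MSO formula without free set variables, halts if and only if these conditions hold. When it halts, it returns an equivalent Presburger formula.*

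*Proof.* The graph $G(N)$ has bounded degree and is MSO-definable in $\mathrm{PURG}(N)$. Hence (1) implies (2) by Theorem 2.1. Proposition 4.7 gives (2) ⇒ (4), and (4) ⇒ (3) ⇒ (2) is immediate. Lemma 5.2 gives (4) ⇒ (5). Applying (5) to sentences gives (1).

The algorithm first searches for a scheme, as in Theorem 3.4, and obtains a formula for $\mathrm{Reach}(N)$. It then enumerates pairs consisting of a number $k$ and a Presburger formula. For each pair it checks two conditions:

- the formula defines an injection $f$ from $\mathrm{Reach}(N)$ into some $\mathbb Z^m$;
- no reachable $x$ has $k+1$ edges $\{u,v\}$ with $f(u)\le_{\rm lex}f(x)<_{\rm lex}f(v)$.

Both are Presburger sentences. The second bounds the width at every initial segment: given $k+1$ edges leaving one, take for $x$ their greatest left end. Thus a successful test establishes (4), and the algorithm then applies Lemma 5.2. If (2) holds, both searches succeed by Propositions 3.3 and 4.7. ∎

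For nets of finite treewidth, this covers all the first-order and modal languages that [6] interprets on reachability graphs. It also covers the modal $\mu$-calculus with backward modalities and Presburger atomic propositions.

The next corollary needs no assumption on the net.

**Corollary 5.4.** *Given an arbitrary Petri net $N$, the following questions are decidable.*

1. *Is a given finite planar graph $H$ a minor of $G(N)$?*
2. *Does $G(N)$ have treewidth at most a given $k$?*
3. *Does $G(N)$ have cutwidth at most a given $k$?*

*Proof.* In each case we run two procedures in parallel. The first enumerates finite subgraphs of $G(N)$ by firing transitions. It stops on finding an $H$ minor, or a subgraph of treewidth or cutwidth greater than $k$, respectively.

For (1), the second procedure applies Theorem 5.3 to the MSO sentence stating that $H$ is a minor. If the first never stops, then $G(N)$ has finite treewidth, because graphs excluding a fixed planar minor have bounded treewidth [19]. So the second stops.

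For (2), treewidth at most $k$ is characterized by a finite set of excluded minors, computable from $k$ [13]. Apply Theorem 5.3 to the corresponding sentence. This stops whenever the first procedure does not.

For (3), search for a scheme and a lexicographic layout of width $k$. By Proposition 4.7, this succeeds whenever the first procedure does not stop. ∎

### 5.3. On the limits of the results

*Trees that are not context-free.* Consider a net with two control phases. In the first it adds tokens to a place $x$. In the second it moves tokens from $x$ to a place $y$. Its reachability graph is a ray with a path of $i+1$ vertices hanging from the $i$-th vertex. Deleting balls around $M_0$ leaves infinitely many non-isomorphic infinite components, so the graph is not context-free in the sense of [17]. Theorem 5.3 applies to it.

*Grids.* The net with $d$ transitions, each adding a token to its own place, generates the grid $\mathbb N^d$. For $d=2$ the graph is planar and has infinite treewidth, so Theorem 3.4 does not extend to MSO. For $d=3$ it has every finite minor, although reachability is semilinear. Excluding a minor is thus not necessary for first-order decidability.

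*Zero tests.* Take a deterministic counter machine that enumerates a non-recursive set. It outputs $i$ by executing a special instruction $a$ exactly $i$ times and then a special instruction $b$. Add a step counter, so that its configurations form a ray. Mark the occurrences of $a$ and $b$ by one and two extra deadlocked successors, respectively. The reachability graph is a tree with an undecidable MSO theory. Theorem 5.3 therefore fails for nets with inhibitor arcs.

Finite treewidth is semi-decidable by Theorem 5.3. It is not determined by the dimensions of the cycle spaces in $\mathcal K$. For example, let a net choose between filling $x$ and then $y$, or filling $y$ and then $x$, and finally let it forget its choice. The cycles of each component span at most a line, as in the first example above. Yet the reachability graph has every $K_{h,h}$ as a minor.

**Open problem 1.** Is it decidable whether $G(N)$ has finite treewidth?

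**Open problem 2.** Does Corollary 5.4(1) hold for non-planar $H$? In particular, is planarity of $G(N)$ decidable?

## 6. Concluding Remarks

The shape of the undirected reachability graph determines exactly when the MSO theory of a Petri net is decidable. Adding transition labels or Presburger predicates on markings does not move this border. Table 1 places the results beside those of [6].

| Assumption on $G(N)$ | $\mathrm{FO}(\to,\xrightarrow{*})$ | MSO |
|---|---|---|
| Finite treewidth | decidable | **decidable** (Theorem 5.3) |
| Infinite treewidth, some finite minor excluded | **decidable** (Theorem 3.4) | undecidable for each net [20, 5] |
| None | undecidable [6] | undecidable |

*Table 1. Model checking by graph structure. The bold entries are proved here.*

Our algorithms search for certificates, and we have obtained no complexity bounds. A computable bound, in terms of $N$, on the treewidth of $G(N)$ whenever it is finite would settle Open problem 1, by Corollary 5.4.

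Sections 4 and 5.1 use only bounded degree, a definable one-step relation and a definably connected exhaustion by finite subgraphs. It would be useful to know which other classes of counter systems admit such an exhaustion whenever their treewidth is finite.
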